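# Cross Effects in Nonparametric Dyadic Quantile Regression: Minimax Rates and the Cost of Local Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately directed dyadic data on $n$ nodes reveal the mixed derivatives of a quantile regression function, which measure complementarity between sender and receiver. The exact pointwise minimax rate is derived for every derivative and for every size and smoothness of the latent node effects, degeneracy included. When the node effects vary smoothly with the partner's covariates, their cost depends on the larger of the two orders of differentiation instead of the total order. A cross derivative can therefore be as easy to estimate as a first derivative. Whenever this happens, no estimator confined to a shrinking neighbourhood of the evaluation point is rate optimal, and the exact order of the loss is obtained. A multiscale estimator attains the minimax rate for mixed derivatives without knowledge of the dependence, apart from a logarithmic factor at one critical smoothness.

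## 1 Introduction

Data on pairs are often collected to learn how the characteristics of two units interact. Complementarity between partners governs sorting in matching markets (Becker, 1973). Gravity models of trade and asset flows assert that the sizes of two economies reinforce each other (Anderson and van Wincoop, 2003; Portes and Rey, 2005). Such statements concern a cross derivative, taken once in the characteristics of each unit.

Let $X_i$ be a $d$-dimensional covariate of unit $i\in\{1,\dots,n\}$, and let $Y_{ij}$ be an outcome directed from $i$ to $j$. Write $\mathsf Q_\tau(x,y)$ for the $\tau$-quantile of $Y_{ij}$ given $X_i=x$ and $X_j=y$, and suppose that it has smoothness $\beta$. We ask how fast one can estimate
$$
\theta=\partial_x^a\partial_y^b\,\mathsf Q_\tau(w)\tag{1.1}
$$
at a point $w=(x_\circ,x_\bullet)$, where $a$ and $b$ are multi-indices. Throughout, $p=\max(|a|,|b|)$, $q=\min(|a|,|b|)$ and $\beta>p+q$. The derivative is *mixed* if $q\ge1$.

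In parametric dyadic models, additive node effects can often be differenced away (Graham, 2017; Jochmans, 2017). Under general dependence, the rates of the usual estimators depend on whether the first-order projection of the score vanishes, a situation called degeneracy. See Menzel (2021) for means and Hounyo and Lin (2026) for linear quantile regression with two-way clustering.

In nonparametric models with independent data, the optimal rate for a derivative depends on its total order and is attained by local polynomials (Stone, 1980; Chaudhuri, 1991). For dyadic data, Graham, Niu and Powell (2021) show that the minimax rate for the conditional mean is $n^{-\beta/(2\beta+d)}$, as if there were $n$ observations in dimension $d$. Cattaneo, Feng and Underwood (2024) obtain minimax rates for dyadic densities.

Our starting point is Bravo, Li and Li (2026). For $\beta=2$ they show that local linear quantile regression estimates $\mathsf Q_\tau(w)$ at rate $n^{-2/(4+d)}$ under non-degeneracy and $n^{-2/(2+d)}$ under independent errors. Their application finds a multiplicative pattern in the sizes of two economies, but their theory does not cover cross derivatives. Taken together, these results suggest that (1.1) should be estimated by local polynomials, at rate $n^{-(\beta-p-q)/(2\beta+d)}$ under non-degeneracy.

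We show that both parts of this suggestion fail. First, we find the minimax rate. For node effects of fixed size and smoothness greater than $\beta/2$, it is
$$
n^{-\frac{\beta-p}{2\beta+d}}+n^{-\frac{\beta-p-q}{\beta+d}}.\tag{1.2}
$$
The second term is the rate for $n^2$ independent observations. The first is the cost of dependence, and it does not involve $q$. Second, we construct an estimator that adapts to the size and smoothness of the node effects, with no variance estimate or test of degeneracy. Third, we find the minimax rate among estimators that use only the outcomes within distance $H$ of $w$. When the first term of (1.2) dominates, optimal estimation of a mixed derivative requires outcomes that stay a fixed distance away from $w$. We know of no earlier minimax theory for mixed derivatives with dyadic data, for either quantiles or means.

Several of our tools are familiar. Tensor-product multiscale expansions are used by Neumann and von Sachs (1997), and the comparison of signal with noise coordinate by coordinate follows Donoho, Liu and MacGibbon (1990). Suppressing frequencies near a coordinate axis is a known way to remove stripes from images (Münch et al., 2009). Our lower bounds extend the device of Graham, Niu and Powell (2021), who hide a perturbation in additive Gaussian node effects.

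Section 2 describes the model and the estimator. Section 3 states the assumptions and results, Section 4 works through two examples, and Section 5 concludes. The results are proved in Appendix A, using lemmas from Appendix B.

## 2 Multiscale dyadic quantile estimation

We use the conditionally independent dyad model
$$
Y_{ij}=\mathsf G(X_i,X_j,U_i,U_j,V_{ij}),\qquad 1\le i\ne j\le n.\tag{2.1}
$$
The function $\mathsf G$ is unknown. The pairs $\zeta_i=(X_i,U_i)$ are i.i.d., with $X_i\in[0,1]^d$ and $U_i$ a latent vector of any dimension. The $V_{ij}$ are i.i.d. and independent of the $\zeta_i$. Put $W_{ij}=(X_i,X_j)$ and $R_{ij}=Y_{ij}-\mathsf Q_\tau(W_{ij})$. Fix an interior point $w$ and $\delta>0$ such that $\{v:\|v-w\|_\infty\le2\delta\}\subset[0,1]^{2d}$.

For $t>0$, let $t_-$ be the largest integer strictly below $t$. The Hölder norm $\|g\|_{C^t}$ is the largest of the supremum norms of the derivatives of order at most $t_-$ and the $(t-t_-)$-Hölder constants of those of order $t_-$. We use the same definition for maps into a Hilbert space. The estimator requires $\beta$ and a bound $M\ge\|\mathsf Q_\tau\|_{C^\beta}$. Write $[z]_t=\max\{-t,\min(z,t)\}$ for clipping at $t$.

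**Step 1: a fine-scale pilot.** Let $h_k=\delta2^{-k}$, let $J$ be the least $k\ge0$ with $h_k\le n^{-1/(\beta+d)}$, and set $h=h_J$. Let $K$ be a bounded probability density on $[-1,1]^{2d}$ and $K_h=h^{-2d}K(\cdot/h)$. Let $z(t)$ list the monomials in $t\in\mathbb R^{2d}$ of degree below $\beta$, starting with $1$. For $\|v-w\|_\infty\le\delta$, let $\widehat c(v)$ be the least-norm minimizer of
$$
\frac1{n(n-1)}\sum_{i\ne j}\rho_\tau\big(Y_{ij}-Z_{ij}^\top c\big)K_h(W_{ij}-v),\qquad Z_{ij}=z\Big(\frac{W_{ij}-v}h\Big),\tag{2.2}
$$
where $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The pilot is $\widehat{\mathsf Q}_\tau(v)=[\widehat c_1(v)]_{M+1}$. It is the local polynomial version of the estimator of Bravo, Li and Li (2026), always computed at the bandwidth suited to degeneracy.

**Step 2: separate scales for sender and receiver.** Take a smooth function $\varphi$ supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta+d\rceil$. Define
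$$
\varphi_k^a(t)=(-1)^{|a|}h_k^{-d-|a|}(\partial^a\varphi)(t/h_k),\qquad \psi_0^a=\varphi_0^a,\qquad \psi_k^a=\varphi_k^a-\varphi_{k-1}^a\quad(k\ge1),
$$
and the block coefficients
$$
\Theta_{kl}(g)=\iint\psi_k^a(x-x_\circ)\,\psi_l^b(y-x_\bullet)\,g(x,y)\,dx\,dy.\tag{2.3}
$$
The sum of $\Theta_{kl}(\mathsf Q_\tau)$ over $k,l\le J$ telescopes to a kernel approximation of $\theta$.

**Step 3: clipping.** Let $t_{kl}=\sup\{|\Theta_{kl}(g)|:\|g\|_{C^\beta}\le M\}$, or use the upper bound for it in Lemma 2(i). The estimator is
$$
\widehat\theta=\sum_{k,l=0}^J\big[\Theta_{kl}(\widehat{\mathsf Q}_\tau)\big]_{t_{kl}}.\tag{2.4}
$$

The noise that senders create in the pilot is rough in $x$ and smooth in $y$, so it falls mainly on blocks with $k$ large and $l$ small. The reverse holds for receivers. Clipping limits the damage to those blocks, while blocks that are fine in both arguments remain informative.

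## 3 Asymptotic theory

### 3.1 Minimax convergence rates

The first-order dependence is described by the sender and receiver profiles
$$
\begin{aligned}
A_\circ(x,u;y)&=\mathsf P(R_{ij}\le0\mid X_i=x,U_i=u,X_j=y)-\tau,\\
A_\bullet(y,u;x)&=\mathsf P(R_{ij}\le0\mid X_j=y,U_j=u,X_i=x)-\tau.
\end{aligned}
$$
Let $L^2_x$ be the $L^2$ space of the law of $U_i$ given $X_i=x$. Fix $s>0$, and let $\kappa\in[0,1]$ possibly depend on $n$.

**Assumption 1.** *$\|\mathsf Q_\tau\|_{C^\beta}\le M$.*

**Assumption 2.** (i) *The density $f_X$ and the function $f_\tau(v)=f_{Y|W}(\mathsf Q_\tau(v)\mid v)$ are at least $1/M$ and have $C^s$ norm at most $M$.*

(ii) *The conditional densities of $Y_{ij}$ given $(X_i,U_i,X_j)$ and given $(X_i,X_j,U_j)$ are bounded by $M$ and are $M$-Lipschitz in the outcome.*

**Assumption 3.** *For every $x$, the map $y\mapsto A_\circ(x,\cdot\,;y)\in L^2_x$ has $C^s$ norm at most $M\kappa$. The same bound holds, for every $y$, for $x\mapsto A_\bullet(y,\cdot\,;x)\in L^2_y$.*

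**Remark 1.** Assumption 3 says that a node's effect changes smoothly with its partner's covariates. It imposes neither additivity nor a finite factor structure. The parameter $\kappa$ measures the distance from degeneracy: the node variance $\nu_\tau(w)$ of Bravo, Li and Li (2026) is $O(\kappa^2)$. A fixed smooth model is covered by $\kappa=1$. The value $\kappa=0$ covers independent errors, and also dependent errors whose first-order projections vanish.

Let $\mathcal P(s,\kappa)$ be the class of models (2.1) satisfying Assumptions 1–3. We take $M\ge1/\Phi'(\Phi^{-1}(\tau))$, with $\Phi$ the standard normal distribution function, so that standard normal errors are allowed. Define
$$
N=\frac n{\kappa^2},\qquad \alpha=\frac{\beta-p}{2\beta+d}\in\Big(0,\frac12\Big),\qquad s_*=\frac q{2\alpha},\qquad \varepsilon_n^\dagger=n^{-\frac{\beta-p-q}{\beta+d}},
$$
and
$$
\varepsilon_N=\begin{cases}
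N^{-\alpha},&s>s_*,\\
N^{-\alpha}(\log N)^{1-\alpha},&s=s_*,\\
N^{-(\beta-p-q)/(2\beta+d-2s)},&s<s_*,
\end{cases}\tag{3.1}
$$
with $\varepsilon_N=0$ if $\kappa=0$. Note that $s_*<\beta+d/2$, and that $s_*>q$ when $q\ge1$. All results hold for sufficiently large $n$, with constants that do not depend on $n$, $\kappa$ or the model in $\mathcal P(s,\kappa)$.

**Theorem 1.** *For all multi-indices with $|a|+|b|<\beta$,*
$$
\inf_{\widetilde\theta}\ \sup_{\mathcal P(s,\kappa)}\mathsf E|\widetilde\theta-\theta|\ \asymp\ \varepsilon_N+\varepsilon_n^\dagger,\tag{3.2}
$$
*where the infimum is over all estimators.*

**Remark 2.** (i) For the function itself and $\beta=2$, the rate is $(\kappa^2/n)^{2/(4+d)}+n^{-2/(2+d)}$. Thus the two rates of Bravo, Li and Li (2026) are minimax, and (3.2) gives the transition between them.

(ii) For $\kappa=1$ and $s>\beta/2$, (3.2) reduces to (1.2). For a cross derivative, $p=q=1$, the first term of (1.2) dominates exactly when $\beta(\beta-3)\ge d$. The cross derivative and the gradient then have the same minimax rate, while second derivatives in one unit's covariates have a slower one.

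(iii) The exponent $(\beta-p-q)/(2\beta+d)$ suggested by earlier work appears only in the limit $s\downarrow0$. Any positive smoothness of the node effects improves on it when $q\ge1$.

### 3.2 Adaptation to the unknown dependence

The pilot has node noise of order $\kappa(nh^d)^{-1/2}$, which may far exceed the accuracy we seek. Filtering it out requires a linear representation with a much smaller remainder.

**Proposition 1.** *Under Assumptions 1–3, for $\|v-w\|_\infty\le\delta$,*
$$
\widehat{\mathsf Q}_\tau(v)=\mathsf Q_\tau(v)+\xi_\circ(v)+\xi_\bullet(v)+r(v),\qquad \sup_v\mathsf E|r(v)|\le C\Big(h^\beta+\frac1{nh^d}\Big)\le C'h^\beta.\tag{3.3}
$$
*Here $\xi_\circ(x,y)=(nh^d)^{-1}\sum_iG(X_i,U_i;x,y)$ for a non-random function $G$. The function $G(x',\cdot\,;x,y)$ is centred in $L^2_{x'}$ and vanishes when $\|x'-x\|_\infty>h$. As a map from $y$ into $L^2_{x'}$, it has $C^s$ norm at most $C\kappa$. The field $\xi_\bullet$ has the same form with the roles of $x$ and $y$ exchanged.*

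The remainder has the order of the square of the non-degenerate standard error. This gain comes from Assumption 2(ii), and has a counterpart for $U$-quantiles in Arcones (1996). Let $\sigma_{kl}$ be the standard deviation of $\Theta_{kl}(\xi_\circ+\xi_\bullet)$.

**Theorem 2.** *Let $q\ge1$ and let Assumptions 1–3 hold. The estimator (2.4), which uses neither $s$ nor $\kappa$, satisfies*
$$
\mathsf E|\widehat\theta-\theta|\le\sum_{k,l=0}^J\min\{2t_{kl},\sigma_{kl}\}+C\varepsilon_n^\dagger.\tag{3.4}
$$
*The right side is at most $C(\varepsilon_N+\varepsilon_n^\dagger)$ if $s\ne s_*$, and at most $C(N^{-\alpha}\log N+\varepsilon_n^\dagger)$ if $s=s_*$.*

### 3.3 The cost of local smoothing

Call an estimator *$H$-local* if it is a function of all the covariates and of those $Y_{ij}$ with $\|W_{ij}-w\|_\infty\le H$. This includes local polynomial estimators of any degree with a kernel supported in $[-1,1]^{2d}$ and bandwidths at most $H$.

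**Theorem 3.** *Let $q\ge1$ and $s>s_*$. Uniformly over $\max\{N^{-1/(2\beta+d-2q)},2h\}\le H\le2\delta$,*
$$
\inf_{\widetilde\theta\ H\text{-local}}\ \sup_{\mathcal P(s,\kappa)}\mathsf E|\widetilde\theta-\theta|\ \asymp\ N^{-\alpha}H^{-q(1-2\alpha)}+\varepsilon_n^\dagger.\tag{3.5}
$$

**Remark 3.** Smaller windows can only increase the left side of (3.5). Hence, if $\varepsilon_n^\dagger=O(N^{-\alpha})$, no sequence of $H_n$-local estimators with $H_n\to0$ is rate optimal. The loss is polynomial in $n$ if $H_n$ shrinks polynomially. The lower bound uses a single known Gaussian error law with a polynomial factor loading, so it persists even if the dependence is known and infinitely smooth.

## 4 Two examples

Take $d=1$, $\beta=4$, uniform covariates and $\theta=\partial_x\partial_y\mathsf Q_\tau(w)$. Then $\alpha=1/3$ and $s_*=3/2$. For $s>3/2$ the rates compare as follows.

| Setting | Rate |
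|---|---|
| Stone's formula with $n$ observations in dimension $d$ | $n^{-2/9}$ |
| Best $H$-local estimator, $H=n^{-1/7}$, $\kappa=1$ | $n^{-2/7}$ |
| Minimax, $\kappa=1$ (also the rate for the gradient) | $n^{-1/3}$ |
| Minimax, $\kappa=0$ | $n^{-2/5}$ |

**Additive effects.** Consider the non-degenerate Gaussian design $Y_{ij}=g(X_i,X_j)+U_i+U_j+V_{ij}$ of Bravo, Li and Li (2026). The profiles do not depend on the partner, and $f_X$ and $f_\tau$ are constant. By (A.3) below, $\xi_\circ$ is free of $y$ and $\xi_\bullet$ is free of $x$. Each $\psi_k^a$ and $\psi_l^b$ integrates to zero, so every $\sigma_{kl}$ vanishes. By (3.4), $\widehat\theta$ attains the degenerate rate $n^{-2/5}$ in this non-degenerate model.

**Random slopes.** The model $Y_{ij}=g(X_i,X_j)+U_i(X_j-x_\bullet)+V_{ij}$, with Gaussian disturbances and $\tau=1/2$, gives some intuition for Theorem 3. A local slope in row $i$ estimates $\partial_yg(X_i,x_\bullet)+U_i$. The function $\partial_yg(\cdot,x_\bullet)$ has smoothness three, so its derivative is recovered at rate $n^{-2/7}$.

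A slope fitted over the whole row contains the same $U_i$, but its systematic part is an integral of $g$ and keeps smoothness four in $x$. The derivative of that part is recovered at rate $n^{-1/3}$. The difference between the two slopes contains no node effect and can be estimated at a finer scale. This is how distant partners help.

## 5 Conclusion

For mixed derivatives, dyadic dependence cannot be summarized by an effective sample size and an effective dimension. Smooth node effects contaminate mainly those components of the regression surface that oscillate in one argument alone. This yields the rates (3.2), allows adaptation to degeneracy by clipping, and makes local smoothing suboptimal. The results concern rates for known $\beta$ and $M$. We have not studied adaptation to $\beta$, confidence intervals or finite-sample performance.

## Appendix A: Proofs of the asymptotic results

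The letters $c$ and $C$ denote positive constants. In the upper bounds we replace $s$ by $\min(s,\beta+d)$, which leaves (3.1) unchanged. Write $\bar k=\max(k,l)$ and $\underline k=\min(k,l)$, so that $k|a|+l|b|\le\bar kp+\underline kq$. Set
$$
m_{kl}(N)=2^{\bar kp+\underline kq}\min\big\{2^{-\beta\bar k},\ N^{-1/2}2^{\bar kd/2-\underline ks}\big\}.
$$

**Proof of Proposition 1.** Fix $v=(x,y)$ and let $m=nh^d$. Let $c^0$ be the rescaled Taylor coefficients of $\mathsf Q_\tau$ at $v$. Then $B_{ij}=\mathsf Q_\tau(W_{ij})-Z_{ij}^\top c^0$ is $O(h^\beta)$ on the kernel window. Define
$$
T_{ij}(\phi)=K_h(W_{ij}-v)Z_{ij}\big\{I(R_{ij}\le Z_{ij}^\top\phi-B_{ij})-\tau\big\}.
$$
Its average $S_n(\phi)$ over $i\ne j$ is a subgradient of (2.2) at $c^0+\phi$. With $\widehat\phi=\widehat c(v)-c^0$, convexity gives
$$
(\phi-\widehat\phi)^\top S_n(\phi)\ge0\quad\text{for all }\phi.\tag{A.1}
$$

Let $0$ index an extra independent node, and put
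$$
\bar S(\phi)=\frac1n\sum_i\big\{\mathsf E[T_{i0}(\phi)\mid\zeta_i]+\mathsf E[T_{0i}(\phi)\mid\zeta_i]\big\}-\mathsf ET_{12}(\phi),\qquad \Delta=\sup_\phi\|S_n(\phi)-\bar S(\phi)\|.
$$
The indicators in $T_{ij}(\phi)$ are those of half-spaces in $(Y_{ij},Z_{ij})$, which form a VC class. An envelope is $Ch^{-2d}I(\|W_{ij}-v\|_\infty\le h)$, with $L^2$ norm at most $Ch^{-d}$. Lemma 1 therefore gives $\mathsf E\Delta\le C/m$.

Let $f_\circ$ be the density of $R_{ij}$ at zero given $(\zeta_i,X_j)$. By Assumption 2(ii),
$$
\big|\mathsf P(R_{ij}\le t\mid\zeta_i,X_j)-\tau-A_\circ-tf_\circ\big|\le Mt^2/2,
$$
and likewise for the receiver. Substituting $t=Z_{ij}^\top\phi-B_{ij}$ yields
$$
\|\bar S(\phi)-S^0-\widehat{\mathbf V}\phi\|\le C\Lambda(h^\beta+\|\phi\|^2).
$$
Here $S^0$ and $\widehat{\mathbf V}$ are formed like $\bar S$, from $K_hZA_\circ,\ K_hZA_\bullet$ and from $K_hZZ^\top f_\circ,\ K_hZZ^\top f_\bullet$ respectively, and
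$$
\Lambda=1+m^{-1}\#\{i:\|X_i-x\|_\infty\le h\text{ or }\|X_i-y\|_\infty\le h\}.
$$
We have $\mathsf ES^0=0$ and $\mathsf E\Lambda\le C$. With $f_W=f_X\otimes f_X$,
$$
\mathsf E\widehat{\mathbf V}=\mathbf V(v)=\int z(t)z(t)^\top K(t)\,(f_\tau f_W)(v+ht)\,dt,
$$
whose eigenvalues are at least some $c_0>0$. Up to additive constants, $S^0$, $\widehat{\mathbf V}$ and $\Lambda$ are averages of i.i.d. terms that are bounded by $Ch^{-d}$ and are nonzero with probability at most $Ch^d$. Their variances are thus at most $C/m$.

On the event $\Lambda\le\mathsf E\Lambda+1$ we obtain, for all $\phi$,
$$
\|S_n(\phi)-S^0-\mathbf V\phi\|\le\Delta+\|\widehat{\mathbf V}-\mathbf V\|\|\phi\|+C_1(h^\beta+\|\phi\|^2).\tag{A.2}
$$
Fix $\varrho\in(0,1]$ with $C_1\varrho\le c_0/4$. Let $\mathcal E$ be the event that, in addition, $\Delta$, $\|S^0\|$ and $\|\widehat{\mathbf V}-\mathbf V\|$ are at most $c_0\varrho/8$. The Markov and Chebyshev inequalities give $\mathsf P(\mathcal E^c)\le C/m$.

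On $\mathcal E$, for large $n$, (A.2) implies $\phi^\top S_n(\phi)>0$ whenever $\|\phi\|=\varrho$. By (A.1), $\|\widehat\phi\|\le\varrho$, so the pilot is not clipped. Next apply (A.1) and (A.2) at $\phi=\widehat\phi+te$, let $t\downarrow0$, and optimize over unit vectors $e$. This gives
$$
\|S^0+\mathbf V\widehat\phi\|\le\Delta+\|\widehat{\mathbf V}-\mathbf V\|\|\widehat\phi\|+C_1(h^\beta+\|\widehat\phi\|^2).
$$
The terms on the right involving $\widehat\phi$ total at most $3c_0\|\widehat\phi\|/8$. Hence $\|\widehat\phi\|\le C(\|S^0\|+\Delta+h^\beta)$, and substituting back,
$$
\|\widehat\phi+\mathbf V^{-1}S^0\|\le C\big(\Delta+h^\beta+\|S^0\|^2+\|\widehat{\mathbf V}-\mathbf V\|^2\big).
$$

Define $\xi_\circ$ and $\xi_\bullet$ as the sender and receiver parts of $-e_1^\top\mathbf V^{-1}S^0$, where $e_1$ is the first coordinate vector. The last display gives $\mathsf E|r(v)|I(\mathcal E)\le C(h^\beta+1/m)$. Off $\mathcal E$ we have $|r(v)|\le2M+1+C\|S^0\|$, which contributes at most $C/m$ by the Cauchy–Schwarz inequality. Since $1/m\asymp h^\beta$, this proves (3.3).

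Finally, the sender part has the stated form with
$$
G(x',u;x,y)=-e_1^\top\mathbf V(x,y)^{-1}\int(zK)\Big(\frac{x'-x}h,t\Big)A_\circ(x',u;y+ht)f_X(y+ht)\,dt.\tag{A.3}
$$
By Assumption 2(i), $\mathbf V(x,\cdot)$ and its inverse have bounded $C^s$ norms. The product rule, Minkowski's inequality and Assumption 3 give the $C^s$ bound on $G$. Its centring and support are immediate. ∎

**Proof of Theorem 2.** Since $|\Theta_{kl}(\mathsf Q_\tau)|\le t_{kl}$ and clipping is a contraction,
$$
\big|[\Theta_{kl}(\widehat{\mathsf Q}_\tau)]_{t_{kl}}-\Theta_{kl}(\mathsf Q_\tau)\big|\le\min\{2t_{kl},|\Theta_{kl}(\xi_\circ+\xi_\bullet)|\}+|\Theta_{kl}(r)|.
$$
The first term has expectation at most $\min\{2t_{kl},\sigma_{kl}\}$. By (3.3) and $|a|,|b|\ge1$,
$$
\sum_{k,l\le J}\mathsf E|\Theta_{kl}(r)|\le Ch^\beta\sum_{k,l\le J}2^{k|a|+l|b|}\le Ch^{\beta-p-q}\le C\varepsilon_n^\dagger.\tag{A.4}
$$
By Lemma 2(i), stopping at level $J$ also costs at most $C\varepsilon_n^\dagger$. This proves (3.4). Lemma 2 gives $\min\{2t_{kl},\sigma_{kl}\}\le Cm_{kl}(N)$, and Lemma 3 completes the proof. ∎

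**Proof of Theorem 1.** *Upper bound.* Theorem 2 leaves two cases.

If $q=0$, use the unclipped sum of $\Theta_{kl}(\widehat{\mathsf Q}_\tau)$ over $k,l\le k_1$, where $k_1\le J$. Its kernel is $\varphi_{k_1}^a\otimes\varphi_{k_1}^b$, with $L^1$ norm at most $C2^{k_1p}$. By (3.3) and Lemma 2, its risk is at most
$$
C2^{k_1p}\big(2^{-\beta k_1}+N^{-1/2}2^{k_1d/2}+h^\beta\big).
$$
Taking $2^{k_1}\asymp\min\{2^J,N^{1/(2\beta+d)}\}$ gives the claim.

Now let $q\ge1$, $s=s_*$ and $\kappa>0$. Put $L=\log N$ and $\widetilde N=NL$, so that $\varepsilon_N=L\widetilde N^{-\alpha}$. Use the unclipped sum over
$$
\mathcal K=\big\{(k,l):k,l\le J,\ \widetilde N^{-1/2}2^{\bar kd/2-\underline ks}\le2^{-\beta\bar k}\big\}.
$$
The omitted blocks with $k,l\le J$ contribute at most $C\sum m_{kl}(\widetilde N)\le CL\widetilde N^{-\alpha}$, by Lemmas 2(i) and 3. The remainder and the truncation at $J$ contribute at most $C\varepsilon_n^\dagger$, as before.

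For the sender noise, set $c_k=\widetilde N^{1/2}\sum_lm_{kl}(\widetilde N)$. By (B.2),
$$
\Big\|\sum_{\mathcal K}\Gamma_{kl}(x',\cdot)\Big\|_{L^2_{x'}}\le C\kappa\sum_kc_k2^{kd/2}I(\|x'-x_\circ\|_\infty\le3h_k).
$$
Squaring and integrating over $x'$,
$$
\mathsf{Var}\Big(\sum_{\mathcal K}\Theta_{kl}(\xi_\circ)\Big)\le\frac CN\sum_{k,k'}c_kc_{k'}2^{-|k-k'|d/2}\le\frac CN\Big(\sup_kc_k\Big)\sum_kc_k\le CL^2\widetilde N^{-2\alpha},
$$
where the last step uses Lemma 3. The receiver noise is treated in the same way.

*Lower bound.* The class is invariant under reversal of all dyads, so assume $|a|=p$ and $|b|=q$. If two models have Kullback–Leibler divergence $D$ and parameters $\theta_0,\theta_1$, every estimator has risk at least $|\theta_1-\theta_0|e^{-D}/4$ under one of them (a consequence of Tsybakov, 2009, Lemma 2.6). We compare the models $P_{0,\ell}$ and $P_{g,\ell}$ of Lemma 4.

Let $\chi$ be smooth, supported in $[-1,1]^d$ and equal to one on $[-1/2,1/2]^d$. Put $\chi_a(t)=t^a\chi(t)$. For $0<\lambda\le\eta\le1$ and a small constant $c$, define
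$$
g_{\lambda,\eta}(x,y)=c\lambda^\beta\chi_a\Big(\frac{x-x_\circ}\lambda\Big)\chi_b\Big(\frac{y-x_\bullet}\eta\Big),\qquad \ell_\eta(y)=c\kappa\eta^s\chi_b\Big(\frac{y-x_\bullet}\eta\Big).\tag{A.5}
$$
These satisfy the norm conditions of Lemma 4, and
$$
\partial_x^a\partial_y^bg_{\lambda,\eta}(w)=c\,a!\,b!\,\lambda^{\beta-p}\eta^{-q}.\tag{A.6}
$$

First take $\ell=0$ and $\lambda=\eta=n^{-1/(\beta+d)}$. The divergence is at most $Cn^2\lambda^{2\beta+2d}=C$, which gives the lower bound $c\varepsilon_n^\dagger$.

Next let $\kappa>0$. We have $g_{\lambda,\eta}(x,y)=\mu(x)\ell_\eta(y)$ with $\mu(x)=\kappa^{-1}\lambda^\beta\eta^{-s}\chi_a((x-x_\circ)/\lambda)$. By Lemma 4 the divergence is at most
$$
CN\lambda^{2\beta+d}\eta^{-2s}.\tag{A.7}
$$
Choose $\lambda=(\eta^{2s}/N)^{1/(2\beta+d)}$, which makes (A.7) bounded. With $\eta=1$, (A.6) is of order $N^{-\alpha}$. If $s<s_*$, take $\eta=N^{-1/(2\beta+d-2s)}$ instead. Then $\lambda=\eta$, and (A.6) is of order $\varepsilon_N$.

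If $s=s_*$, combine the scales. Let $\eta_k=2^{-k}$ and $\lambda_k=(\eta_k^{2s}/\widetilde N)^{1/(2\beta+d)}$, and retain those $k\ge0$ with $\lambda_k\le\eta_k$. Their number is of order $L$. Take $g=\sum_kg_{\lambda_k,\eta_k}$ and the vector loading $\ell=(\ell_{\eta_k})_k$, which are admissible by Lemma 5. Each scale contributes at most $C/L$ to the divergence, by (A.7), and a positive multiple of $\widetilde N^{-\alpha}$ to the derivative, by (A.6). The divergence is therefore bounded, and the separation is of order $L\widetilde N^{-\alpha}=\varepsilon_N$. ∎

**Proof of Theorem 3.** *Lower bound.* The term $\varepsilon_n^\dagger$ follows from Theorem 1. Assume again that $|b|=q$. Take $\ell(y)=c\kappa(y-x_\bullet)^b$ and $g=g_{\lambda,\eta}$, with
$$
\eta=2H,\qquad \lambda=(\eta^{2q}/N)^{1/(2\beta+d)}.
$$
The restrictions on $H$ ensure $\lambda\le\eta\le1$. For $\|y-x_\bullet\|_\infty\le H$ we have $g(x,y)=\mu(x)\ell(y)$, where $\mu(x)=\kappa^{-1}\lambda^\beta\eta^{-q}\chi_a((x-x_\circ)/\lambda)$. By Lemma 4, the data available to an $H$-local estimator have divergence at most $CN\lambda^{2\beta+d}\eta^{-2q}=C$. The separation (A.6) is of order $N^{-\alpha}H^{-q(1-2\alpha)}$.

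*Upper bound.* Let $k_0$ be the least integer with $2h_{k_0}\le H$, so that $0\le k_0\le J$ and $2^{-k_0}\asymp H$. Start the expansion at level $k_0$: replace $\psi_{k_0}^a,\psi_{k_0}^b$ by $\varphi_{k_0}^a,\varphi_{k_0}^b$, discard the lower levels, and recompute the suprema $t_{kl}$. The resulting estimator (2.4) is $H$-local, and the proof of (3.4) applies to it.

The blocks with $\underline k>k_0$ are unchanged and contribute at most $CN^{-\alpha}$. The two new kernels annihilate polynomials of degree below $q$, so (B.1) holds for them with $t=q<s$. The proof of Lemma 2(ii), with $q$ in place of $s$, then gives
$$
\sigma_{kl}\le CN^{-1/2}2^{\bar k(p+d/2)}\qquad(\underline k=k_0).
$$
The bound $t_{kl}\le C2^{\bar k(p-\beta)+k_0q}$ still holds when $\bar k>k_0$. When $\bar k=k_0$, the same bound holds for $\sigma_{kl}$, because $H\ge N^{-1/(2\beta+d-2q)}$. Applying (B.3) with $\epsilon=N^{-1/2}2^{-k_0q}$, the blocks with $\underline k=k_0$ contribute at most $CN^{-\alpha}2^{k_0q(1-2\alpha)}$. ∎

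## Appendix B: Technical lemmas with proofs

Call a pointwise measurable class $\mathcal F$ with envelope $F$ *of VC type* if its $L^2(P)$ covering numbers at radius $\epsilon\|F\|_{P,2}$ are at most $(A/\epsilon)^B$ for all probability measures $P$ and all $\epsilon\in(0,1]$. We use two standard bounds for such classes, with constants depending only on $A$ and $B$.

- For independent $\omega_i$, we have $\mathsf E\sup_f|\sum_i\{f(\omega_i)-\mathsf Ef(\omega_i)\}|\le C\{\sum_i\mathsf EF^2(\omega_i)\}^{1/2}$ (Pollard, 1990, Section 7).
- For symmetric degenerate kernels and i.i.d. $\zeta_i$, we have $\mathsf E\sup_f|\sum_{i\ne j}f(\zeta_i,\zeta_j)|\le Cn\|F\|_2$ (Nolan and Pollard, 1987, Theorem 6).

**Lemma 1.** *Let $f_{ij}=f(\zeta_i,\zeta_j,V_{ij})$, with $f$ in a class of VC type with bounded envelope $F$. Then*
$$
\mathsf E\sup_f\Big|\frac1{n(n-1)}\sum_{i\ne j}\big\{f_{ij}-\mathsf E[f_{ij}\mid\zeta_i]-\mathsf E[f_{ij}\mid\zeta_j]+\mathsf Ef_{ij}\big\}\Big|\le\frac{C\|F\|_2}n.
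$$

*Proof.* Add and subtract $\mathsf E[f_{ij}\mid\zeta_i,\zeta_j]$. Given the $\zeta_i$, the terms $f_{ij}-\mathsf E[f_{ij}\mid\zeta_i,\zeta_j]$ are independent and centred. The first bound above and Jensen's inequality control their sum by $Cn\|F\|_2$.

What remains is a degenerate $U$-process, which we may symmetrize. By Jensen's inequality, integrating out an argument preserves the VC-type property, the new envelope being the square root of the integral of $F^2$. Finite sums of VC-type classes are also of VC type. The second bound therefore applies, with an envelope of $L^2$ norm at most $4\|F\|_2$. ∎

**Lemma 2.** *Let Assumptions 1–3 hold with $s\le\beta+d$, and let $k,l,k_1\le J$.*

(i) *We have $t_{kl}\le C2^{k|a|+l|b|-\beta\bar k}$ and $\big|\sum_{k,l\le k_1}\Theta_{kl}(\mathsf Q_\tau)-\theta\big|\le C2^{-k_1(\beta-p-q)}$.*

(ii) *We have $\sigma_{kl}\le CN^{-1/2}2^{\bar k(p+d/2)+\underline k(q-s)}$.*

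*Proof.* The function $\psi_l^b$ is bounded by $C2^{l(d+|b|)}$ and supported in $[-2h_l,2h_l]^d$. For $l\ge1$ it annihilates polynomials of degree at most $\lceil\beta+d\rceil$. Subtracting a Taylor polynomial gives, for any Hilbert-valued $g$ and $0<t\le\beta+d$,
$$
\Big\|\int\psi_l^b(y-x_\bullet)g(y)\,dy\Big\|\le C2^{l(|b|-t)}\|g\|_{C^t}.\tag{B.1}
$$
For $l=0$ this is immediate. The analogous bound holds for $\psi_k^a$.

(i) Apply (B.1) with $t=\beta$ in the argument with the finer scale, and use the $L^1$ norm of the kernel in the other. For the second claim, the sum equals
$$
\iint\varphi(t)\varphi(t')\,\partial_x^a\partial_y^b\mathsf Q_\tau(x_\circ+h_{k_1}t,\,x_\bullet+h_{k_1}t')\,dt\,dt'.
$$
Expand the derivative, which has smoothness $\beta-p-q$, and use the vanishing moments.

(ii) By Proposition 1, $\Theta_{kl}(\xi_\circ)=n^{-1}\sum_i\Gamma_{kl}(X_i,U_i)$, with centred summands
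$$
\Gamma_{kl}(x',u)=h^{-d}\iint\psi_k^a(x-x_\circ)\psi_l^b(y-x_\bullet)G(x',u;x,y)\,dy\,dx.
$$
Apply (B.1) with $t=s$ to the inner integral. The outer integral runs over $\|x-x'\|_\infty\le h\le h_k$, so
$$
\|\Gamma_{kl}(x',\cdot)\|_{L^2_{x'}}\le C\kappa\,2^{k(d+|a|)+l(|b|-s)}I(\|x'-x_\circ\|_\infty\le3h_k).\tag{B.2}
$$
The standard deviation of $\Theta_{kl}(\xi_\circ)$ is thus at most $CN^{-1/2}2^{k|a|+l|b|+kd/2-ls}$. This is within the stated bound, and the argument for $\xi_\bullet$ is symmetric. ∎

**Lemma 3.** *If $s\ne s_*$, then $\sum_{k,l\ge0}m_{kl}(N)\le C\varepsilon_N$. If $s=s_*$, then $\sum_{k,l\ge0}m_{kl}(N)\le CN^{-\alpha}\log N$ and $\sup_k\sum_lm_{kl}(N)\le CN^{-\alpha}$.*

*Proof.* For $\epsilon>0$, summing geometric series on either side of $2^{k(\beta+d/2)}=1/\epsilon$ gives
$$
\sum_{k\ge l}2^{kp}\min\{2^{-\beta k},\epsilon2^{kd/2}\}\le C\min\{\epsilon^{2\alpha},2^{-l(\beta-p)}\}.\tag{B.3}
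$$
Taking $\epsilon=N^{-1/2}2^{-ls}$ and using symmetry,
$$
\sum_{k,l}m_{kl}(N)\le C\sum_{l\ge0}\min\big\{N^{-\alpha}2^{l(q-2\alpha s)},\ 2^{-l(\beta-p-q)}\big\}.
$$
If $s>s_*$, the first entry is summable. Otherwise the entries cross at $2^l=N^{1/(2\beta+d-2s)}$. For $s<s_*$ the sum has the order of their common value there. For $s=s_*$ there are $O(\log N)$ equal terms followed by a geometric tail.

Finally, let $s=s_*$ and $u_{kl}=N^{-1/2}2^{\bar k(\beta+d/2)-\underline ks}$. Then
$$
m_{kl}(N)=N^{-\alpha}\min\{u_{kl}^{-2\alpha},u_{kl}^{1-2\alpha}\}.
$$
For fixed $k$, the sequence $u_{kl}$ is geometric with ratio different from one on each of the ranges $l\le k$ and $l>k$. Since $0<2\alpha<1$, the row sums are at most $CN^{-\alpha}$. ∎

For a real function $g$ and a vector-valued function $\ell$, let $P_{g,\ell}$ be the model
$$
Y_{ij}=g(X_i,X_j)-\Phi^{-1}(\tau)+U_i^\top\ell(X_j)+\{1-\|\ell(X_j)\|^2\}^{1/2}V_{ij},\tag{B.4}
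$$
where $X_i$ is uniform, $U_i$ and $V_{ij}$ are standard normal, and all are independent.

**Lemma 4.** *There is $c_1\in(0,1/2]$, free of the dimension of $\ell$, such that $P_{g,\ell}\in\mathcal P(s,\kappa)$ and $\mathsf Q_\tau=g$ whenever $\|g\|_{C^\beta}\le M$ and $\|\ell\|_{C^s}\le c_1\kappa$. The divergence between $P_{g,0}$ and $P_{0,0}$ is at most $\frac{n^2}2\int g^2$.*

*If $g(x,y)=\mu(x)^\top\ell(y)$ on a set $D$, consider the data consisting of all covariates and the outcomes with $W_{ij}\in D$. The divergence between their laws under $P_{g,\ell}$ and $P_{0,\ell}$ is at most $\frac n2\int\|\mu\|^2$.*

*Proof.* Given $(X_i,X_j,U_j)$, the outcome is normal with variance one and $\tau$-quantile $g(W_{ij})$. Hence $\mathsf Q_\tau=g$, $A_\bullet=0$ and $f_\tau=\Phi'(\Phi^{-1}(\tau))$. Given $(X_i,U_i,X_j)$, it is normal with variance at least $3/4$. Assumptions 1 and 2 follow.

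The sender profile is $\Psi(\ell(y))$, where
$$
\Psi(e)=\Phi\Big(\frac{\Phi^{-1}(\tau)-U^\top e}{\sqrt{1-\|e\|^2}}\Big)-\tau,\qquad \Psi(0)=0.
$$
On $\|e\|\le1/2$, a derivative of $\Psi$ in unit directions $e^{(1)},\dots,e^{(j)}$ is bounded by a fixed polynomial in $|U^\top e|,|U^\top e^{(1)}|,\dots,|U^\top e^{(j)}|$. So $\Psi$ is a smooth map into $L^2$, with derivative bounds free of the dimension. The chain rule gives $\|\Psi\circ\ell\|_{C^s}\le C\|\ell\|_{C^s}$, and Assumption 3 holds for small $c_1$.

For $\ell=0$, the outcomes are independent normals given the covariates, which gives the first divergence bound. For the second, the retained data under $P_{g,\ell}$ are obtained from those under $P_{0,\ell}$ by replacing each $U_i$ with $U_i+\mu(X_i)$. The latent variables have divergence $\frac n2\int\|\mu\|^2$, and passing to a function of them cannot increase it. ∎

**Lemma 5.** *For $s=s_*$, the multiscale functions in the proof of Theorem 1 satisfy $\|g\|_{C^\beta}\le Cc$ and $\|\ell\|_{C^s}\le Cc\kappa$, where $c$ is the constant in (A.5).*

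*Proof.* Derivatives of order $j$ of $g_{\lambda_k,\eta_k}$ are bounded by $Cc\lambda_k^{\beta-j}$, and $\lambda_k$ decreases geometrically. Those of order $j<\beta$ are therefore summable over $k$. If $\beta$ is not an integer and $j=\lfloor\beta\rfloor$, an increment of a $j$th derivative of $g$ over distance $t$ is at most
$$
Cc\sum_k\min\{\lambda_k^{\beta-j},\,t\lambda_k^{\beta-j-1}\}\le Cc\,t^{\beta-j}.
$$

If $\beta$ is an integer, then $\beta>p+q$ forces a derivative of order $\beta$ to act more than $p$ times on $\chi_a$ or more than $q$ times on $\chi_b$. These functions are monomials near zero. The $k$th term thus vanishes unless $\lambda_k/2\le\|x-x_\circ\|_\infty\le\lambda_k$ or $\eta_k/2\le\|y-x_\bullet\|_\infty\le\eta_k$. Each point lies in boundedly many of these sets, so the derivative is bounded by $Cc$.

The same argument applies to $\ell$, since $s_*>q$. ∎
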